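# Random Strength Sets the Dimension of Gradient Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient boosting with shrinkage and randomized oblivious trees has been analyzed as a kernel method when the random strength $\beta$ is large. We ask how much dynamics remains at an arbitrary fixed $\beta$. In the limit of small learning rates, training approaches an attractor of dimension at most $\operatorname{Var}(y)/(2\beta)$, whatever the sample size, features, depth and shrinkage. At depth two the bound improves to $\operatorname{Var}(y)/(16\beta)$, and the constant 16 is sharp. Conversely, every smooth flow on the $k$-dimensional torus is reproduced to any accuracy by a dataset with $\operatorname{Var}(y)\le Ck\beta$, where $C$ is an absolute constant.

## 1 Introduction

Gradient boosting (Friedman, 2001) builds a predictor by repeatedly fitting a decision tree to the current residuals. Libraries such as CatBoost (Prokhorenkova et al., 2018) offer two further regularizers. One perturbs the scores of candidate splits by noise, whose scale $\beta$ is called the *random strength*. The other shrinks the whole model at every step.

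Ustimenko, Beliakov and Prokhorenkova (2023) describe this algorithm through a *greedy kernel* that changes with the model. For large $\beta$ they compare it with a fixed prior kernel, which leads to kernel ridge regression and to a sampler for a Gaussian process posterior. At a general $\beta$, the model and the kernel keep acting on each other. How many degrees of freedom can this feedback sustain, and what can they do?

This paper answers both questions in terms of one number,
$$\mathcal R=\operatorname{Var}(y)/\beta .$$
We first prove that the global attractor of training has dimension at most $\mathcal R/2$ at every depth. At depth two, its largest possible dimension is $(1+o(1))\mathcal R/16$ as $\mathcal R\to\infty$. We then show that these dimensions can carry arbitrary dynamics. Any smooth flow on the $k$-torus appears, to any accuracy, on an attracting invariant torus with $\mathcal R\le Ck$. The cost depends on neither the flow nor the accuracy, and the first result shows that its order is optimal.

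The theorems concern the small-learning-rate limit of the unmodified algorithm. The upper bounds hold for all datasets, and the lower bounds use constructed datasets with binary features. The earlier results known to us either give conditions for convergence or concern AdaBoost. None bounds the dimension or realizes prescribed dynamics (see Appendix B).

## 2 Background

Fix a dataset with $N$ rows and targets $y\in\mathbb R^N$. We identify a model with its vector $f$ of training predictions and write $r=y-f$. The inner product is $\langle u,v\rangle=\frac1N\sum_iu_iv_i$, and $\operatorname{Var}(y)=\|y-\bar y\mathbf 1\|^2$.

### 2.1 GBDT algorithm under consideration

We use Algorithms 1 and 2 of Ustimenko et al. (2023). There is a finite set of at least $m$ candidate splits. An oblivious tree $\nu=(s_1,\dots,s_m)$ partitions the rows according to the outcomes of its splits. Let $P_\nu$ be the orthogonal projection that averages over leaves. The score of the tree is
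$$D(\nu,r)=\|P_\nu r\|^2 .$$

The tree is grown one level at a time. Given $\nu_{i-1}=(s_1,\dots,s_{i-1})$, the next split maximizes the score plus independent Gumbel noise of scale $\beta>0$. Equivalently, an unused split $s$ is drawn with probability proportional to $\exp(D((\nu_{i-1},s),r)/\beta)$. Denote the resulting law of the tree by $p(\nu|r)$.

With learning rate $\epsilon$, regularization $\lambda>0$ and $\mu=\lambda/N$, the iterations are
$$f_0=0,\qquad f_{\tau+1}=(1-\mu\epsilon)f_\tau+\epsilon P_{\nu}r_\tau,\qquad \nu\sim p(\cdot|r_\tau).$$

### 2.2 Small learning rates

The expected tree is $G(r)=K(r)r$, where $K(r)=\sum_\nu p(\nu|r)P_\nu$ is the Gram matrix of the greedy kernel divided by $N$. The *boosting flow* $\Phi_t$ is generated by
$$\dot r=F(r):=\mu(y-r)-G(r).\tag{1}$$
Along it,
$$\tfrac12\tfrac{d}{dt}\|r\|^2=\mu\langle y-r,r\rangle-\langle r,G(r)\rangle .\tag{2}$$
Since $\langle r,G(r)\rangle\ge0$, the flow is dissipative. It therefore has a *global attractor* $\mathcal A$. This is the union of all bounded complete orbits; it is compact and connected, and it attracts bounded sets uniformly (Temam, 1997).

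The following standard lemma connects the flow with the algorithm. See Appendix C for the proof.

**Lemma 2.1.** For all $t_0,\delta>0$ there is $c>0$ such that, for all small $\epsilon$ and all $\tau$,
$$\mathbb P\Big(\max_{n\le t_0/\epsilon}\|r_{\tau+n}-\Phi_{n\epsilon}(r_\tau)\|>\delta\Big)\le e^{-c/\epsilon}.$$
Moreover, $\lim_{\epsilon\to0}\limsup_{\tau\to\infty}\mathbb E\operatorname{dist}(r_\tau,\mathcal A)^2=0$.

## 3 Dimension of the attractor

Throughout, $\dim$ is the upper box dimension, and
$$c_1=0,\qquad c_2=\tfrac1{16},\qquad c_m=\tfrac12\quad(m\ge3).$$

### 3.1 Distribution of trees

Each split is selected by the score of a partial tree, but the update uses the complete tree. For $m\ge2$, this mismatch can push nearby models apart. The next lemma bounds the total expansion by the mean score $\langle r,G(r)\rangle$. It is proved in Appendix D.

**Lemma 3.1.** For every $r$ and every orthogonal projection $\Pi$,
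$$\operatorname{tr}\big(\Pi\,DG(r)\big)\ge-\frac{4c_m}{\beta}\langle r,G(r)\rangle .$$

### 3.2 The dimension bound

By (2), the long-time average of the mean score is at most $\mu\|y\|^2/4$. Shrinkage contracts each direction at rate $\mu$, so $\mu$ cancels when the two effects are compared. The details are in Appendix E.

**Theorem 3.2.** For every dataset, every depth $m$ and all $\beta,\lambda>0$,
$$\dim\mathcal A\le c_m\,\frac{\operatorname{Var}(y)}{\beta}.$$
The same bound holds if the state also includes the predictions outside the training set.

A connected set of dimension less than one is a point. Together with Lemma 2.1, this gives a convergence criterion.

**Corollary 3.3.** If $c_m\operatorname{Var}(y)<\beta$, the flow has a globally attracting equilibrium $r_*$, and
$$\lim_{\epsilon\to0}\limsup_{\tau\to\infty}\mathbb E\|r_\tau-r_*\|^2=0.$$

The bound of Theorem 3.2 has the right order at every depth $m\ge2$, and the right constant at depth two.

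**Theorem 3.4.** Let $m\ge2$ and $\beta,\delta>0$. For all large $k$ there are a dataset and $\lambda>0$ such that
$$\operatorname{Var}(y)\le(16+\delta)k\beta\qquad\text{and}\qquad\dim\mathcal A\ge k .$$

The dataset, constructed in Appendix F, has $k$ pairs of rival splits. A tree that starts with one member of a pair lowers the score of the rival faster than its own. Each pair then contributes an unstable direction.

## 4 Dynamics on the attractor

### 4.1 Realizing a prescribed flow

Call a $C^1$ invariant torus $\mathcal M$ *normally attracting* if there are rates $0\le b<a\le\mu$ with the following property. For $t\ge0$, the map induced by $D\Phi_t$ on the normal (quotient) bundle has norm $O(e^{-at})$, and $D\Phi_{-t}$ has norm $O(e^{bt})$ on $T\mathcal M$.

**Definition 4.1.** Let $X$ be a smooth vector field on $\mathbb T^k$. A flow with a marked initial point *$\delta$-realizes* $X$ if:

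1. it has a normally attracting torus $\mathcal M$, and the orbit of the marked point converges to $\mathcal M$;
2. a smooth map $\vartheta$ from a neighborhood of $\mathcal M$ to $\mathbb T^k$ restricts to a $C^1$ diffeomorphism on $\mathcal M$;
3. on $\mathcal M$ we have $\dot\vartheta=\kappa\widetilde X(\vartheta)$, where $\kappa>0$ is a constant and $\|\widetilde X-X\|_{C^1}<\delta$.

For boosting, the marked point is the initialization $f=0$.

Our first realization result allows any hyperparameters. Its proof, in Appendix G, makes the trees act as the units of a recurrent network.

**Theorem 4.2.** Let $m\ge2$ and $\beta,\lambda,\delta>0$. Every smooth vector field on $\mathbb T^k$ is $\delta$-realized by the boosting flow of some dataset.

That construction lets $\operatorname{Var}(y)$ grow as the accuracy improves. Theorem 3.2 demands much less: at depth two, an invariant $k$-torus requires $\operatorname{Var}(y)\ge16k\beta$. Up to a constant factor, this is the true cost.

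**Theorem 4.3.** There is an absolute constant $C$ with the following property. Let $m=2$, $k\ge1$ and $\beta,\delta>0$. Every smooth vector field on $\mathbb T^k$ is $\delta$-realized by the boosting flow of a dataset with
$$\operatorname{Var}(y)\le Ck\beta,\qquad \lambda/N=1/k .$$

The proof, in Appendix H, spends the target variance on a symmetric system with an attracting torus of equilibria. Rare additional features then produce the prescribed motion along the torus, with no change to the targets.

**Corollary 4.4.** At depth two, the flow started from $f=0$ can converge to a nonconstant periodic orbit with $\mathcal R\le C$. The flow can have a hyperbolic strange attractor with $\mathcal R\le3C$.

For the first claim, take $k=1$, $X\equiv1$ and $\delta=1/2$. For the second, take a field on $\mathbb T^3$ that contains a suspended Plykin (1974) attractor, which survives $C^1$-small perturbations.

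### 4.2 Posterior sampling

The algorithm itself exhibits these motions. Apply Lemma 2.1 on successive time windows and take a union bound. With probability at least $1-e^{-c/\epsilon}$, for some $c>0$, the iterates reach any given neighborhood of $\mathcal M$ and remain there until step $e^{c/\epsilon}$. They follow the flow on each window.

The sampler of Ustimenko et al. (2023) runs the same iterations on targets perturbed by a prior sample of scale $\sigma$ and by noise of variance $\lambda\sigma^2$. Fix $\beta$ and $\lambda$, and use Theorem 4.2 to obtain a dataset with a periodic orbit. Realization is stable under perturbation (Appendix C), so the orbit survives with probability tending to one as $\sigma\to0$. Its amplitude stays bounded away from zero, whereas the posterior standard deviation is $O(\sigma)$. Thus the Gaussian interpretation cannot dispense with an assumption on $\beta$.

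## 5 Conclusion

The ratio $\operatorname{Var}(y)/\beta$ bounds the number of degrees of freedom that regularized boosting can sustain. At depth two the bound is asymptotically exact, and a constant fraction of these dimensions can carry arbitrary dynamics.

Several questions remain open. For $m\ge3$, we only know that the best constant in Theorem 3.2 lies between $1/16$ and $1/2$. Theorem 4.3 is proved only at depth two, and its constant is not optimized. Finally, our tori need not attract every orbit, so we do not identify the stationary law of the algorithm at a fixed learning rate.

## A Notation and conventions

- $P_\nu$ is the leaf-averaging projection, and $G$ is the expected tree.
- $F$, $\Phi_t$ and $\mathcal A$ are the field (1), its flow and its global attractor.
- $u\otimes v$ is the operator $h\mapsto\langle v,h\rangle u$.
- A *sign* is a random variable with values $\pm1$.

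Replacing $(y,\beta)$ by $(cy,c^2\beta)$ only rescales the state. We therefore take $\beta=1$ in Appendices F–H.

We specify a dataset by a finitely supported law with rational probabilities, listing each outcome with the corresponding multiplicity. Inner products are then expectations. Each feature is binary and supplies one candidate split. Features may be repeated or constant. Latent variables are features only when this is stated.

## B Additional related work

Dombry and Duchamps (2021) constructed the small-learning-rate limit for softmax trees without model shrinkage. In that setting the training loss is nonincreasing, and Dagdoug et al. (2025) interpret the limit as a Riemannian gradient flow. By Theorem 4.2, no positive amount of shrinkage preserves such a structure on all datasets.

With shrinkage, earlier convergence results limit the feedback from residuals to trees. Rogozhnikov and Likhomanenko (2017) work in a contraction regime. Zhou and Hooker (2022) assume that the law of the trees eventually stops changing. Ustimenko et al. (2023) take $\beta$ large, with a condition that depends on the depth. We use their definitions but none of their theorems. For AdaBoost, Rudin et al. (2004) established cycles, and Wang (2026) gave an example that approaches no cycle.

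Several of our methods are classical. The volume argument comes from Douady and Oesterlé (1980) and Constantin and Foias (1985). Realizing vector fields on invariant manifolds follows Poláčik (1995) and Vakulenko (2000), and approximation by recurrent networks follows Funahashi and Nakamura (1993). Creating motion on a group orbit of equilibria is known as forced symmetry breaking (Lauterbach and Roberts, 1992). In learning theory, Andrade et al. (2021) approximate arbitrary flows by replicator dynamics over finite time intervals. The ingredients specific to this paper are Lemma 3.1 and the three constructions of datasets.

## C Tools from dynamical systems

*Proof of Lemma 2.1.* If $\epsilon(1+\mu)\le1$, then $\|(1-\mu\epsilon)I-\epsilon P_\nu\|\le1-\mu\epsilon$. By induction, $\|r_\tau\|\le\|y\|$. The sequence
$$r_{\tau+n}-r_\tau-\epsilon\sum_{i<n}F(r_{\tau+i})$$
is a martingale with increments of norm at most $2\epsilon\|y\|$. Apply the maximal Azuma inequality in each coordinate. Outside an event of probability $e^{-c/\epsilon}$, the martingale stays below any given positive constant for $n\le t_0/\epsilon$. Since $F$ is Lipschitz on bounded sets, Grönwall's inequality gives the first claim.

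For the second claim, take $t_0$ so large that $\Phi_t$ maps the ball of radius $\|y\|$ into the $\delta$-neighborhood of $\mathcal A$ for $t\ge t_0-1$. Apply the first claim and let $\delta\to0$. ∎

For an operator with singular values $\alpha_1\ge\dots\ge\alpha_N$ and $0<s<N$, put $\omega_s=\alpha_1\cdots\alpha_j\,\alpha_{j+1}^{s-j}$, where $j=\lfloor s\rfloor$. Also put $\omega_0=1$ and $\omega_N=\alpha_1\cdots\alpha_N$.

**Theorem C.1** (Hunt, 1996). Let $\Psi$ be a $C^1$ diffeomorphism of $\mathbb R^N$ and let $\mathcal A=\Psi(\mathcal A)$ be compact. If $\sup_{\mathcal A}\omega_s(D\Psi)<1$, then $\dim\mathcal A\le s$.

In the next statement, all fields are smooth and have bounded derivatives on bounded sets.

**Theorem C.2** (Fenichel, 1971; Hirsch et al., 1977; Bates et al., 1998). Let $\mathcal M$ be a normally attracting torus of a field $F$ on a Hilbert space. In infinite dimension, assume that $\mathcal M$ is $C^2$. There is a neighborhood $U$ of $\mathcal M$ such that every field $\widetilde F$ sufficiently $C^1$-close to $F$ on a large ball has a normally attracting torus $\widetilde{\mathcal M}$. This torus attracts $U$, contains every compact invariant subset of $U$, and tends to $\mathcal M$ in $C^1$ as $\widetilde F\to F$. In finite dimension, if $\mathcal M$ is a smooth torus of equilibria, then $\widetilde{\mathcal M}$ is $C^2$.

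It follows that **$\delta$-realization is an open property** for $C^1$ convergence on bounded sets. Indeed, the marked orbit still enters $U$. We keep the same map $\vartheta$, and the field $(D\vartheta\,\widetilde F)\circ(\vartheta|_{\widetilde{\mathcal M}})^{-1}$ converges in $C^1$.

**Lemma C.3.** The following extensions of a system preserve $\delta$-realization.

(a) Append variables satisfying $\dot v=-\mu v+\Psi(r)$, with $\Psi$ smooth.

(b) Embed the system as an invariant subspace of a larger one, whose linearized flow contracts the quotient at rate $\mu$.

In particular, (b) applies to any subspace $W\ni y$ that is invariant under all $P_\nu$.

*Proof.* In (a), the new torus is the graph over $\mathcal M$ of $\int_0^\infty e^{-\mu t}\Psi(\Phi_{-t}r)\,dt$. It is $C^1$ because $b<\mu$. It contains every bounded complete orbit lying over $\mathcal M$, and hence the limit set of the marked orbit.

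In both cases the linearized flow on the normal bundle is block triangular. Its diagonal blocks contract at rates $a$ and $\mu\ge a$, so it contracts at every rate below $a$. For the last statement, the component in $W^\perp$ satisfies $\dot r_\perp=-(\mu+K(r))r_\perp$, and $K(r)\succeq0$. ∎

**Lemma C.4.** Let $B$ be a compact convex subset of a Euclidean space with $0\notin B$, and let $U$ be a neighborhood of $0$. On $B$, every smooth function is a $C^2$ limit of linear combinations of $e^{\langle r,\zeta\rangle^2}-1$, $\zeta\in U$.

*Proof.* Differentiating $e^{t^2\langle r,\zeta\rangle^2}-1$ at $t=0$ shows that the closed span contains $\langle r,\zeta\rangle^{2n}$ for all $n\ge1$. By polarization, it contains all even polynomials without a constant term. Since $B\cap(-B)=\emptyset$, any smooth function agrees near $B$ with an even smooth function that vanishes at $0$. Approximate the latter in $C^2$ by polynomials on a large ball, take even parts, and remove the constant terms. ∎

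## D Distribution of trees

*Proof of Lemma 3.1.* Draw $\nu\sim p(\cdot|r)$. Put $h_0=0$ and $h_i=P_{\nu_i}r$. Let $\mathbb E_i$ denote expectation given the first $i$ splits, and set
$$M=\sum_{i=1}^m(h_i-\mathbb E_{i-1}h_i).$$
Differentiating the softmax at each level gives $\nabla\log p(\nu|r)=2M/\beta$. Hence
$$DG(r)=\mathbb EP_\nu+\frac2\beta\,\mathbb E[h_m\otimes M].\tag{3}$$
We have $\operatorname{tr}(\Pi P_\nu)\ge0$ and $\mathbb E\|h_m\|^2=\langle r,G(r)\rangle$. It therefore suffices to show that
$$\mathbb E\langle\Pi h_m,M\rangle\ge-2c_m\,\mathbb E\|h_m\|^2.\tag{4}$$

For $m=1$, the left side equals $\mathbb E\|\Pi(h_1-\mathbb Eh_1)\|^2\ge0$.

For general $m$, the summands of $M$ are martingale differences. The increments $h_i-h_{i-1}$ are orthogonal for every tree, since the partitions are nested. Thus
$$\mathbb E\|M\|^2=\sum_i\mathbb E\|h_i-\mathbb E_{i-1}h_i\|^2\le\sum_i\mathbb E\|h_i-h_{i-1}\|^2=\mathbb E\|h_m\|^2 .$$
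The Cauchy–Schwarz inequality gives (4) with $c_m=1/2$.

For $m=2$, write $\tilde h_i=\Pi(h_i-\mathbb Eh_i)$. The left side of (4) equals
$$\mathbb E\langle\tilde h_1,\tilde h_2\rangle+\mathbb E\|\Pi(h_2-\mathbb E_1h_2)\|^2 .$$
Since $8\langle u,v\rangle=\|2u+v\|^2-\|2u-v\|^2$, this is at least
$$-\tfrac18\mathbb E\|2\tilde h_1-\tilde h_2\|^2\ge-\tfrac18\mathbb E\|2h_1-h_2\|^2=-\tfrac18\mathbb E\|h_2\|^2 .$$
The last equality uses $h_1\perp h_2-h_1$. ∎

## E Proof of Theorem 3.2

Adding a constant to $r$ changes all scores by the same amount, so $G(r+c\mathbf 1)=G(r)+c\mathbf 1$. Centering $y$ therefore only translates the flow. We may assume that $\|y\|^2=\operatorname{Var}(y)$.

Since $\langle y-r,r\rangle\le\|y\|^2/4$, identity (2) gives, uniformly over orbits in $\mathcal A$,
$$\int_0^t\langle r,G(r)\rangle\,dt'\le\tfrac14\mu t\operatorname{Var}(y)+O(1).$$
Liouville's formula for $j$-dimensional volumes and Lemma 3.1 yield, for $0\le j\le N$,
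$$\log\omega_j(D\Phi_t)\le\int_0^t\max_{\operatorname{rank}\Pi=j}\operatorname{tr}(\Pi\,DF)\,dt'\le-\mu t\,(j-c_m\mathcal R)+O(1).$$
The function $s\mapsto\log\omega_s$ is affine between consecutive integers, so this bound holds for real $s$ as well. If $c_m\mathcal R<s<N$, Theorem C.1 applies to $\Phi_t$ for large $t$ and gives $\dim\mathcal A\le s$. If $c_m\mathcal R\ge N$, there is nothing to prove.

The candidate splits divide the feature space into finitely many cells. The predictions on cells without training rows satisfy $\dot v=-\mu v+\Psi(r)$ for a smooth $\Psi$. After multiplying $v$ by a small constant $\delta$, the full Jacobian on the attractor is $\operatorname{diag}(DF,-\mu I)+O(\delta)$. The same argument gives the bound $c_m\mathcal R+O(\delta)$. Dimension is unchanged by this rescaling, so we may let $\delta\to0$. ∎

## F Proof of Theorem 3.4

### F.1 One pair of rival splits

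Consider four bits $\omega=(a^+,b^+,a^-,b^-)$ and a small rational $q>0$. Let $Q_0$ put mass $q$ on each of
$$(1,1,0,1),\qquad(0,1,1,1),\qquad(1,0,1,0),$$
and the remaining mass on $(0,0,0,0)$. Let $Q=(1-q^2)Q_0+q^2\,\mathrm{Unif}$. This law has full support and is invariant under swapping $+$ and $-$.

Distinct multilinear monomials in the bits are linearly independent. Hence there is a rational function $g$ on $\{0,1\}^4$, which we may symmetrize under the swap, such that
$$\mathbb E_Qg=0,\qquad\mathbb E_Q[ga^\pm]=2q,\qquad\mathbb E_Q[gb^\pm]=2q-q^2,$$
$$\mathbb E_Q[ga^\pm b^\pm]=0,\qquad\mathbb E_Q[ga^\pm b^\mp]=\mathbb E_Q[ga^+a^-]=q .$$

Put $I^\pm=\mathbb E_Q[g\,|\,a^\pm]$ and $J^\pm=\mathbb E_Q[g\,|\,a^\pm,b^\pm]$. Computing leaf averages gives the following facts in $L^2(Q)$ as $q\to0$.

- The bits $a^\pm$ have a strictly larger score for $g$ than $b^\pm$, since all four bits have the same mean.
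- $I^\pm=a^\pm+O(q)$, with squared norm $(2+o(1))q$.
- $J^\pm=2a^\mp+O(q)$, with squared norm $S=(8+o(1))q$.
- The pairs $(a^+,a^-)$ and $(a^\pm,b^\mp)$ have score $(3+o(1))q$.
- $\Theta:=-\langle J^+-J^-,I^+-I^-\rangle=(4+o(1))q$.

Fix $q$ small, and fix $\varkappa$ with $2S/\Theta<\varkappa<4+\delta/4$.

### F.2 The dataset

Let $\chi$ be a fair sign. Given $\chi$, let $\omega_1,\dots,\omega_k$ be independent with law $(1+t\chi g)Q$, where $t>0$ is a small fixed rational. Each $\omega_j$ has law $Q$, and $\mathbb E[\chi|\omega_j]=tg(\omega_j)$.

Let $\gamma_1,\dots,\gamma_{m-2}$ be further independent fair signs, called *keys*. The features are the keys and the $4k$ bits, with every bit flipped when $\prod_i\gamma_i=-1$. For $m=2$ there are no keys and no flips. Define
$$r_*=\sqrt{\varkappa k}\,\chi+k^{1/4}\sum_i\gamma_i .$$

We determine the tree sampled at $r_*$ for large $k$. Suppose that only keys have been used so far and that some key remains. Another key gains $\sqrt k$. A flipped bit reveals nothing about $\chi$ and gains at most $(1-2\mathbb E_Qa^+)^2\sqrt k$. So the keys come first, and after that the flips do not affect the partitions.

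At the next level, the $2k$ bits $a_j^\pm$ tie and lead by a margin of order $k$. After $a_j^\pm$, the partner $b_j^\pm$ gives a total gain of $t^2\varkappa kS$ over the keys. A pair of bits $s,s'$ from different blocks gives
$$t^2\varkappa k\;\mathbb E_{Q\otimes Q}\frac{(g_s+g_{s'})^2}{1+t^2g_sg_{s'}}\le5q\,t^2\varkappa k,\qquad g_s=\mathbb E_Q[g|s].$$
The other pairs within a block were computed above. So the partner also wins by a margin of order $k$.

All other trees have total probability at most $\operatorname{poly}(k)e^{-c\sqrt k}$, and $\|\nabla\log p\|=O(\sqrt k)$. Up to $o(1)$, the value and derivative of $G$ at $r_*$ are therefore those of
$$\sum_{j,\pm}p_j^\pm(r)\,P_{(\gamma,a_j^\pm,b_j^\pm)}\,r,\tag{5}$$
where $p_j^\pm$ is the softmax of the $2k$ scores $D((\gamma,a_j^\pm),r)$. Note that $p_j^\pm(r_*)=1/(2k)$.

We have $\mathbb E[J^\pm(\omega_j)|\chi]=tS\chi$, and the blocks are conditionally independent. Hence $\|G(r_*)-t^2Sr_*\|=O(k^{1/4})$. Set
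$$\mu=t^2S,\qquad y=r_*+G(r_*)/\mu .$$
Then $F(r_*)=0$, and for large $k$,
$$\operatorname{Var}(y)\le\|y\|^2=(4\varkappa+o(1))k\le(16+\delta)k .$$

### F.3 Unstable directions

Let $W_j$ consist of the functions that are odd under the swap in block $j$ and even under the other swaps. These $k$ spaces are orthogonal, and by symmetry each is invariant under $DF(r_*)$.

Only the two trees of block $j$ in (5) act on $W_j$, and their total weight is $1/k$. Differentiating (5) gives, in operator norm,
$$DF(r_*)|_{W_j}=-\mu\,\mathrm{Id}-\frac{t^2\varkappa}{2}\,(J_j^+-J_j^-)\otimes(I_j^+-I_j^-)+o(1).$$
Without the error term, this operator has the simple eigenvalue $t^2(\varkappa\Theta/2-S)>0$. The norm and the nonzero eigenvalue of the rank-one term do not depend on $k$. The resolvent is thus uniformly bounded on a small circle around the positive eigenvalue, which persists for large $k$.

So $r_*$ has an unstable manifold of dimension at least $k$. This manifold consists of bounded complete orbits and lies in $\mathcal A$. ∎

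## G Proof of Theorem 4.2

### G.1 A recurrent network

Identify $\mathbb T^k$ with $\mathcal T=\{z\in\mathbb C^k:|z_j+1|=1\text{ for all }j\}\subset\mathbb R^{2k}$, which contains $0$. Extend $X$ smoothly to $\mathbb R^{2k}$. Let $\varrho$ be a smooth map that equals the nearest-point projection near $\mathcal T$, and put $A=\varrho+\kappa X$. Consider
$$\mu^{-1}\dot z=-z+A(z'),\qquad\mu^{-1}\dot z'=-z'+A(z),\qquad z(0)=z'(0)=0.\tag{6}$$
Here $\mu$ only sets the unit of time, so none of the choices in this subsection depends on it.

The torus $\{z=z'\in\mathcal T\}$ is invariant and carries the field $\mu\kappa X$. For $\kappa=0$ it consists of equilibria with normal eigenvalues $-\mu$ and $-2\mu$. By Theorem C.2, it is normally attracting for small $\kappa>0$. Thus (6) $\delta$-realizes $X$.

Put $\psi(u)=1+e^{u^2}$. Apply Lemma C.4 to the points $(1,z)$ with $z$ in a large ball. By openness, we may replace $A$ by a sum
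$$A(z)=\sum_{i=1}^nv_i\,\psi(b_i-a_i\cdot z),$$
where $a_i,v_i\in\mathbb Q^{2k}$, $b_i\in\mathbb Q$ and $|b_i|+\|a_i\|_1\le1/2$. Fix a positive integer $\Lambda\ge2\max_i\|v_i\|_1$.

### G.2 Depth two

Take independent fair signs $\chi_0,\chi_1$ and independent uniform vectors $x,x'\in\{\pm1\}^{2k}$ as latent variables. For each $i$, create two *units*. A unit $s$ consists of two signs $\xi_s,\zeta_s$, and all these signs are conditionally independent. Their conditional means are
$$b_i\chi_1+a_i\cdot x'\qquad\text{and}\qquad\tfrac12\chi_0+\Lambda^{-1}v_i\cdot x$$
for the first unit. For the second unit, exchange $x$ and $x'$.

The features are all $\xi_s$, all $\eta_s=\xi_s\zeta_s$, and $d_0$ constant features. The target is $y=L\chi_0+\chi_1$. The number $N_0$ of rows does not depend on $d_0$ or $L$. Put
$$\mu=\frac{\lambda}{2^{m-2}N_0},\qquad L=2\Lambda\mu d_0,$$
and let $d_0\to\infty$. The factor $2^{m-2}$ accounts for the rows added in Section G.3.

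Flipping all latent signs and all $\xi_s,\zeta_s$ preserves the law and commutes with each $P_\nu$. By Lemma C.3, we may work in the space $W$ of odd functions. Restrict $f$ to a bounded subset of $W$.

As a root, $\xi_s$ has score $u_s^2$, where $u_s=b_i-\langle f,\xi_s\rangle$. All other roots have score $0$. The functions $1,\xi_s,\eta_s,\zeta_s$ are orthonormal, so $P_{(\xi_s,\eta_s)}\chi_0=\zeta_s/2$. For $s'\ne s$,
$$\|P_{(\xi_s,\eta_{s'})}\chi_0\|=|\mathbb E[\chi_0\xi_s\xi_{s'}\zeta_{s'}]|\le\tfrac14 .$$
Every other pair of features annihilates $\chi_0$.

Consequently, a root $\xi_s$ or $\eta_s$ is followed by its partner except with probability $e^{-\Omega(L^2)}$. The tree $\{\xi_s,\eta_s\}$ has probability $\psi(u_s)/d_0+O(d_0^{-2})$, and its fit is $L\zeta_s/2+O(1)$. Trees with a constant root contribute $O(1/d_0)$ to $G$. These estimates also hold after one differentiation in $f$, since the root scores have bounded gradients and all scores have gradients $O(L)$.

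The boosting field therefore converges, in $C^1$ on bounded sets, to
$$\mu^{-1}\dot f=-f+\Lambda\sum_s\psi(u_s)\zeta_s .\tag{7}$$

Let $W_0$ be spanned by $\chi_0$, the coordinates of $x$ and $x'$, and the differences between the $\zeta_s$ and their conditional means. It contains every $\zeta_s$. So it is invariant under (7), and the quotient decays at rate $\mu$.

On $W_0$, put $z=\langle f,x\rangle$ and $z'=\langle f,x'\rangle$. Then $\langle f,\xi_s\rangle$ equals $a_i\cdot z'$ or $a_i\cdot z$, according to the unit. Hence $(z,z')$ satisfies (6), and the remaining coordinates have the form in Lemma C.3(a). By that lemma, (7) $\delta$-realizes $X$. By openness, so does depth-two boosting for large $d_0$.

### G.3 Larger depth

Fix this dataset. Add $m-2$ independent fair signs $\gamma_i$ as features, so that $N=2^{m-2}N_0$. Put $\Gamma=\sum_i\gamma_i$ and use the target $y+L'\Gamma$. Write $r=L'c\,\Gamma+\tilde r$, where $c$ lies between $c_\infty=\mu/(1+\mu)$ and $1$.

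For bounded $\tilde r$, an unused $\gamma_i$ gains order $L'^2$, while any other feature gains $O(1)$. Hence, as $L'\to\infty$,
$$G(r)=L'c\,\Gamma+\widetilde G(\tilde r)+o(1)$$
in $C^1$ and uniformly in $c$. Here $\widetilde G$ is the expected tree when all $\gamma_i$ are placed first and two more splits are sampled. On functions that do not depend on the $\gamma_i$, it is the depth-two map. By Lemma C.3(b), the field $\mu(y-\tilde r)-\widetilde G(\tilde r)$ $\delta$-realizes $X$.

Let $c$ solve $\dot c=\mu(1-c)-c$. Then $\tilde r$ follows this field up to a uniform error $o(1)$. The solution $c\equiv c_\infty$ and Theorem C.2 give the required torus for the true flow.

The initialization corresponds to $c(0)=1$ and $\tilde r(0)=y$. For large $L'$, the uniformly small error lets $\tilde r$ enter, and remain in, any prescribed neighborhood of the attracting torus. Since $c(t)\to c_\infty$, the point $r-L'c_\infty\Gamma$ eventually lies in the neighborhood $U$ of Theorem C.2. ∎

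## H Proof of Theorem 4.3

### H.1 A continuum of features

Take independent fair signs $\eta$, $\varsigma$ and $\chi_{j,l}$, for $1\le j\le k$ and $0\le l\le2$. Let $H$ be spanned by the orthonormal functions
$$a_j=\chi_{j,0},\qquad b_j=\eta\chi_{j,0},\qquad e_{j,l}=(1+\eta)\chi_{j,l}/\sqrt2\quad(l=1,2).$$
Multiplication by $\eta$ exchanges $a_j$ with $b_j$ and fixes $e_j=(e_{j,1},e_{j,2})$. Put $H'=H\oplus\varsigma H$.

A *symbol* is either one of $1,\eta,\varsigma$, or a function $\phi\in H'$ with $\|\phi\|_\infty\le1/2$. The symbol $\phi$ stands for a random sign with conditional mean $\phi$. Define operators on $H'$, symmetric in their two indices, by
$$Q_\phi=Q_{\phi,1}=\phi\otimes\phi,\qquad Q_{\phi,c}=\phi\otimes\phi+c\phi\otimes c\phi\quad(c=\eta,\varsigma),$$
$$Q_{\phi,\phi'}=\frac{\phi\otimes\phi+\phi'\otimes\phi'-\langle\phi,\phi'\rangle(\phi\otimes\phi'+\phi'\otimes\phi)}{1-\langle\phi,\phi'\rangle^2}.$$
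Set $Q=0$ if all indices lie in $\{1,\eta,\varsigma\}$.

Write $D_s=\langle r,Q_sr\rangle$ and $D_{s,t}=\langle r,Q_{s,t}r\rangle$. For a finite positive measure $\pi$ on symbols, define
$$Z=\int e^{D_s}d\pi(s),\qquad Z_s=\int e^{D_{s,t}}d\pi(t),$$
$$G_\pi(r)=\iint\frac{e^{D_s}}{Z}\,\frac{e^{D_{s,t}}}{Z_s}\,Q_{s,t}r\;d\pi(t)\,d\pi(s)=\frac1{2Z}\int e^{D_s}\,\nabla\log Z_s\;d\pi(s).\tag{8}$$

**Lemma H.1.** Let $y\in H'$. Suppose that the field $\mu(y-r)-G_\pi(r)$ on $H'$, started at $y$, $\delta$-realizes $X$ on a $C^2$ torus. Then depth-two boosting on some finite dataset $\delta$-realizes $X$, with the same $\mu$ and the same target function $y$.

*Proof.* Choose symbols $s_1,\dots,s_d$ with rational values whose empirical law tends weakly to the normalization of $\pi$ as $d\to\infty$. If $s_i\in\{1,\eta,\varsigma\}$, use it as feature $i$. Otherwise, let feature $i$ be a sign $\xi_i$ with conditional mean $s_i$. Take these signs conditionally independent.

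Let $W_d\supset H'$ be the space of functions that are odd under flipping all $\chi_{j,l}$ and all $\xi_i$. It is invariant under all tree projections. On $W_d$, the projection of the pair $(\xi_i,\xi_j)$ has range $\operatorname{span}(\xi_i,\xi_j)$, and that of $(\xi_i,c)$ has range $\operatorname{span}(\xi_i,c\xi_i)$. It follows that, for $i\ne j$, the compression of $P_{(i,j)}$ to $H'$ is $Q_{s_i,s_j}$. Likewise, that of $P_{(i)}$ is $Q_{s_i}$. Extend the operators $Q$ by zero outside $H'$.

Put $n_i=\xi_i-s_i$, with $n_i=0$ for the three special symbols. Let $\Pi_i$ project onto $\operatorname{span}(n_i,\eta n_i,\varsigma n_i)$. These spaces are orthogonal to one another and to $H'$, so
$$\frac1d\sum_i\|\Pi_ih\|\le\frac{\|h\|}{\sqrt d}.$$
The range of $P_{(i,j)}|_{W_d}$ lies in the sum of $H'$ and the spaces with indices $i,j$. Hence, for unit vectors $h,h'\in W_d$,
$$|\langle h,(P_{(i,j)}-Q_{s_i,s_j})h'\rangle|\le\|(\Pi_i+\Pi_j)h\|+\|(\Pi_i+\Pi_j)h'\| .$$
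The average of this error over $i,j$ is $O(d^{-1/2})$. The same holds for single splits.

By (3), the quantities $\langle h,G(r)\rangle$ and $\langle h,DG(r)h'\rangle$ are built from such bilinear forms in $r,h,h'$. The operations involved are sums, products, exponentials, averages over indices, and divisions by averages that are at least $1$. For bounded $r$, replacing $P$ by $Q$ therefore costs $O(d^{-1/2})$, and allowing $j=i$ costs $O(1/d)$. Weak convergence then gives
$$G(r)-G_\pi(\Pi_{H'}r)\to0$$
in $C^1$, uniformly on balls of fixed radius in $W_d$.

Embed every $W_d$ isometrically in $H'\oplus\ell^2$, fixing $H'$. By Lemma C.3, the field $\mu(y-r)-G_\pi(\Pi_{H'}r)$ on this space $\delta$-realizes $X$. By openness, so does $\mu(y-r)-G(\Pi_{W_d}r)$ for large $d$. Its torus lies in $W_d$, because the orthogonal component decays. A final application of Lemma C.3 passes from $W_d$ to $\mathbb R^N$. ∎

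The group $O(2)^k$ acts on $H'$, with the $j$-th factor acting on both $e_j$ and $\varsigma e_j$. This action commutes with multiplication by $\eta$ and $\varsigma$. So $G_\pi$ is equivariant whenever $\pi$ is invariant. Similarly, if $\pi$ is invariant under $\phi+\varsigma\zeta\mapsto\phi-\varsigma\zeta$ for $\phi,\zeta\in H$, then $G_\pi(H)\subset H$.

### H.2 A torus of equilibria

Let $L$ be large, and set
$$y=L\sum_ja_j,\qquad\mu=1/k .$$
Then $\operatorname{Var}(y)=L^2k$. We will choose $L$ independently of $k$, $X$ and $\delta$.

Put $\alpha=1/20$, $w_2=1/(6e\alpha^3)$ and $w_1=16w_2$. For $i\in\{1,2\}$ and a unit vector $\theta\in\mathbb R^2$, define
$$\phi_{j,i,\theta}=\alpha\big(i\,\theta\cdot e_j+(-1)^ib_j\big)+a_j/L .$$
Its supremum norm is at most $5\alpha+1/L\le1/2$. Let $\pi_0$ have mass $1$ at the symbol $1$, mass $e^{-L^{3/2}}$ at $\eta$, and mass $w_i/(kL)$ spread uniformly over each circle $\{\phi_{j,i,\theta}\}_\theta$. Denote the resulting field by $F_0$.

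On $H$ we use the block coordinates
$$r=y+\sum_j(p_ja_j+q_jb_j+z_j\cdot e_j)$$
and the maximum of the block norms.

**Lemma H.2.** Let every block range over a fixed bounded set. Then the $j$-th block of $\mu^{-1}F_0$ equals $F_*(p_j,q_j,z_j)+O(1/L)$ in $C^1$, uniformly in $k$, where
$$F_*(p,q,z)=-(p,q,z)-\alpha^2\sum_{i=1}^2w_i\,\mathbb E_\theta\Big[e^{u_i^2}\big(1,\,0,\,(-1)^ii\,\theta\big)\Big],$$
$$u_i=1+\alpha\big(i\,\theta\cdot z+(-1)^iq\big).$$

*Proof.* For $\phi=\phi_{j,i,\theta}$ we have $\langle r,\phi\rangle=u_i+O(1/L)$ and $\langle r,\eta\phi\rangle=(-1)^i\alpha L+O(1)$. Hence $Z=1+O(1/L)$, $D_{\phi,\eta}=\alpha^2L^2+O(L)$, and
$$Q_{\phi,\eta}r=\alpha^2L\big(a_j+(-1)^ii\,\theta\cdot e_j\big)+O(1).$$
All other scores and fits are $O(1)$.

A pair of symbols contributes to block $j$ of (8) only if one of them belongs to that block. These symbols have total mass $O(1/(kL))$. There are four cases.

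1. The root $\phi$ is followed by $\eta$ with probability $1-e^{-\Omega(L^2)}$. This gives the stated term of $kG_{\pi_0}$, up to $O(1/L)$.
2. The root $\phi$ followed by any other symbol contributes $e^{-\Omega(L^2)}/k$.
3. The root $1$ contributes $O(1/(kL))$.
4. After the root $\eta$, the density $e^{D_{\eta,\phi}}/Z_\eta$ is at most $e^{O(L)}$. The contribution is $e^{-L^{3/2}+O(L)}/k$.

Each score depends on at most two blocks. Its derivative in the maximum norm is $O(L)$ for the pairs $\{\phi,\eta\}$ and $O(1)$ otherwise. The derivatives of $\log Z$ and $\log Z_s$ are weighted averages of these derivatives, and that of $\log Z$ is $O(1/L)$. So the four estimates also hold after one differentiation. ∎

We now analyze $F_*$. By symmetry, its $z$-component has the form $\ell(q,|z|)z$. The function
$$I(x)=\mathbb E_\theta\big[\theta_1e^{(1+x\theta_1)^2}\big]=\sum_{n\text{ odd}}I_nx^n$$
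has positive coefficients, and $I_1=e$. At $q=0$, the radius $x=|z|$ satisfies
$$\dot x=-x+\alpha^2w_2\sum_{n\text{ odd}}(16-2^{n+1})I_n(\alpha x)^n=x\,(1-h(x)).$$
Here $h$ is a power series in $x^4,x^6,\dots$ with positive coefficients. Let $x_*>0$ solve $h(x_*)=1$, and put
$$B=\{|p|\le p_0,\ |q|\le q_0,\ |z|\le2x_*\},\qquad B^+=B\cap\{|z|\ge x_*/2\}.$$

Choose $q_0$ small and then $p_0$ large. Then $F_*$ points strictly inward on the boundary of $B$, and $\ell>0$ in $B$ when $|z|\le x_*/2$. Since $\dot q=-q$, every orbit in $B^+$ converges to the same point $(p_*,0,x_*)$ in the coordinates $(p,q,|z|)$. The eigenvalues there are $-1$, $-1$ and $-x_*h'(x_*)<0$.

**Lemma H.3.** There is an absolute constant $L$ such that, for every $k$, the field $F_0$ on $H'$ has a normally attracting torus of equilibria $\mathcal M_0$. It lies in the interior of $(B^+)^k\subset H$, attracts $(B^+)^k$, and is parametrized by the angles $\vartheta_j=\arg z_j$. Moreover, $F_0$ points strictly inward on the boundary of $B^k$. In $B^k$, its $z_j$-component is $\ell_j(r)z_j$, with $\ell_j>0$ when $|z_j|\le x_*/2$.

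*Proof.* Equivariance forces the form $\ell_j(r)z_j$. The error in this component vanishes at $z_j=0$ and has derivative $O(1/L)$, so $\ell_j=\ell+O(1/L)$. Together with Lemma H.2, this proves the last two statements.

Every orbit in $H$ is a rotation of an orbit in the invariant subspace $\{z_j=(x_j,0)\text{ for all }j\}$. Work in this subspace. Choose a Euclidean norm on $\mathbb R^3$, a small closed ball $U_*$ around $(p_*,0,x_*)$ and $c>0$ such that $\langle DF_*v,v\rangle\le-2c|v|^2$ on $U_*$. By compactness, there is a time at which all orbits of $F_*$ from $B^+$ lie in the concentric ball of half the radius.

By Lemma H.2, three facts hold for large $L$, uniformly in $k$:

- each block of the coupled system lies in $U_*$ at that time;
- the convex set $U_*^k$ is forward invariant;
- the flow on $U_*^k$ contracts the maximum of the block norms at rate $c$.

So the system in this subspace has a unique equilibrium in $U_*^k$. It is linearly stable and attracts all these orbits. Let $\mathcal M_0$ be its group orbit. At the equilibrium, the remaining directions $e_{j,2}$ of $H$ are tangent to $\mathcal M_0$. On $\varsigma H$ the linearization is $-\mu\,\mathrm{Id}$. Hence $\mathcal M_0$ is normally attracting. ∎

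Fix such an $L>p_0$, and set $C=L^2$. The convex set $\mathcal B=y+B^k\subset H$ does not contain $0$.

### H.3 Breaking the symmetry

Let $\mathfrak u$ be the uniform law on a Euclidean ball $U_0\subset H$ centered at $0$, so small that its elements have supremum norm at most $1/4$. Call a bounded measurable function $g$ on $U_0^2$ *admissible* if
$$g(\phi,-\zeta)=g(\phi,\zeta),\qquad\int g(\phi,\zeta)\,d\mathfrak u(\zeta)=0\quad\text{for all }\phi.$$

For $|g|\le1$ and small $w>0$, add two parts to $\pi_0$:

- mass $w$ at the symbol $\varsigma$;
- the image of $w^2(1+g)\,\mathfrak u\otimes\mathfrak u$ under $(\phi,\zeta)\mapsto\phi+\varsigma\zeta$.

Let $F_w^g$ be the resulting field. It preserves $H$ and tends to $F_0$ smoothly on bounded sets as $w\to0$. The field $F_w^0$ is $O(2)^k$-equivariant.

**Lemma H.4.** On $\mathcal B$ we have $F_w^g=F_w^0+w^3Y_g+O(w^4)$ in $C^1$, where $Y_g$ is linear in $g$. Every smooth vector field $\mathcal B\to H$ is a $C^1$ limit of fields $Y_g$ with $g$ admissible.

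*Proof.* Since the fields preserve $H$, the gradients in (8) may be taken along $H$. Put $E_\phi=e^{\langle r,\phi\rangle^2}$, and let $\bar Z,\bar Z_\phi$ denote the normalizations for $\pi_0$. For $r\in H$, $s=\phi+\varsigma\zeta$ and $t\in\operatorname{supp}\pi_0$,
$$e^{D_s}=E_\phi,\qquad D_{s,t}=D_{\phi,t},\qquad e^{D_{s,\varsigma}}=E_\phi E_\zeta,\qquad D_{\varsigma,t}=D_t .$$
As $g$ has mean zero in $\zeta$, neither $Z$ nor $Z_t$ depends on $g$. The other normalizations are
$$Z_\varsigma=\bar Z+w+w^2\iint(1+g)E_\phi E_\zeta\,d\mathfrak u\,d\mathfrak u,\qquad Z_s=\bar Z_\phi+wE_\phi E_\zeta+O(w^2).$$

Substitute these in (8). The term of order $w^2$ that involves $g$ is a multiple of $\iint g\,E_\phi\nabla\log\bar Z_\phi$, which vanishes. The term of order $w^3$ gives
$$Y_g=-\frac1{2\bar Z}\iint g(\phi,\zeta)\,T_\phi(E_\zeta)\,d\mathfrak u\,d\mathfrak u,\qquad T_\phi(A)=\nabla\frac{E_\phi A}{\bar Z}+E_\phi\nabla\frac{E_\phi A}{\bar Z_\phi}.$$

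Let $\mathcal Y$ be the $C^1$ closure of the linear space of fields $\bar ZY_g$. Let $g\,\mathfrak u\otimes\mathfrak u$ approximate
$$\delta_\phi\otimes\big(\tfrac12\delta_\zeta+\tfrac12\delta_{-\zeta}-\delta_0\big).$$
This shows that $T_\phi(E_\zeta-1)\in\mathcal Y$. By Lemma C.4, $T_\phi(A)\in\mathcal Y$ for every smooth function $A$ and every $\phi\in U_0$.

Since $\bar Z_0=\bar Z$, we have $T_0(A)=2\nabla(A/\bar Z)$. So $\mathcal Y$ contains all smooth gradients. Subtracting the first term of $T_\phi$, we find that it contains $E_\phi\nabla A'$ for every smooth $A'$. Taking $A'$ linear gives $(E_\phi-1)v\in\mathcal Y$ for every constant $v\in H$. A second use of Lemma C.4 shows that $\mathcal Y$ contains all smooth fields. Division by the positive smooth function $\bar Z$ preserves this conclusion. ∎

### H.4 Completing the proof

Choose a smooth field $V$ on $\mathcal B$ with two properties. Near $\mathcal M_0$, it satisfies $D\vartheta\,V=X(\vartheta)$. Wherever some $|z_j|\le x_*/2$, it equals $\sum_je_{j,1}$. By Lemma H.4 and rescaling, there are $c>0$ and an admissible $g$ with $|g|\le1$ such that $Y_g/c$ is as close to $V$ in $C^1$ as we wish. Fix them, and let $w\to0$.

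*The torus.* By Theorem C.2, $F_w^g$ has a normally attracting $C^2$ torus $\mathcal M_w\subset H'$ that tends to $\mathcal M_0$ in $C^1$. Applying the theorem inside $H$ and using uniqueness shows that $\mathcal M_w\subset H$. For small $w$, this torus attracts the compact set $(B^+)^k$.

*The motion on it.* The $z_j$-component of the equivariant field $F_w^0$ is a multiple $\ell_{j,w}(r)z_j$ of $z_j$. So this field conserves every angle $\vartheta_j$. Along $F_w^g$ we therefore have
$$\dot\vartheta=w^3\big(D\vartheta\,Y_g+O(w)\big),$$
with the error measured in $C^1$. On $\mathcal M_w$ this equals $cw^3\widetilde X(\vartheta)$, where $\|\widetilde X-X\|_{C^1}<\delta$ for suitable $g$ and small $w$.

*The initialization.* At $f=0$ all block coordinates vanish. For small $w$, the strict inequalities of Lemma H.3 persist. The orbit thus stays in $B^k$, and it can cross $|z_j|=x_*/2$ only outward. While $|z_j|\le x_*/2$,
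$$\dot z_{j,1}\ge\ell_{j,w}\,z_{j,1}+\tfrac12cw^3,\qquad\ell_{j,w}>0 .$$
So $z_{j,1}$ grows at least linearly until block $j$ enters $B^+$. The orbit reaches $(B^+)^k$ in finite time and then converges to $\mathcal M_w$.

Thus $F_w^g$ $\delta$-realizes $X$. Lemma H.1 turns it into a finite dataset with $\lambda/N=1/k$ and $\operatorname{Var}(y)=Ck$. Undoing the normalization $\beta=1$ proves the theorem. ∎
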